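# Minimum Precision of the Support Vectors of Gaussian Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

Abstract—**A fixed-point kernel classifier stores each coordinate of its support vectors in $B$ bits. In dimension $D$, known sufficient conditions ask for about $\frac12\log_2 D$ bits. We ask whether additional support vectors can replace these bits, and find a threshold. At a fixed margin, Gaussian kernel classifiers with fewer than $D$ support vectors need $\frac12\log_2 D-O(\log\log D)$ bits in the worst case, even if all parameters are re-optimized and the coefficients are arbitrary real numbers. For every $\epsilon>0$, however, $O(D)$ support vectors lower the requirement to $\epsilon\log_2 D+O(1)$ bits, and $O(D^{1+\epsilon})$ support vectors lower it to a constant. With no limit on their number, margin $1/W$ requires $(2+o(1))\ln W/\ln\ln W$ quantization levels, and this many suffice in every dimension.**

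Index Terms—**Fixed-point, precision, support vectors, Gaussian kernel, exponential sums.**

## I. Introduction

A kernel support vector machine (SVM) spends most of its memory and arithmetic on its support vectors. A designer controls both their number and their word length. These two quantities have mostly been studied separately.

Work on word length starts from a trained model and bounds or measures the damage done by rounding it [1]–[4]. Closest to the present paper is the geometric lower bound (GLB) of Sakr, Kim, and Shanbhag [1]. For a kernel classifier with quantized support vectors and unquantized coefficients, it gives a precision that preserves, to first order, all decisions outside the margin. This precision grows as $\frac12\log_2 D$. The GLB is a sufficient condition for one rounding procedure, so a different classifier might make the same decisions with far fewer bits.

Work on the number of support vectors does redesign the classifier. Reduced set methods [5] approximate the weight vector by a short kernel expansion, and sparsification guarantees can be stated in terms of the margin alone [6]. There the support vectors are real vectors. Gaussians with prescribed centers are studied in approximation theory, in one variable [7], [8] and in fixed dimension [9]. A full grid of centers, however, has size exponential in $D$.

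Can more support vectors make up for fewer bits? How many are needed before any substantial saving appears? How low can the precision ultimately go? We answer these questions for the radial basis function (RBF) classifier of [1].

### A. Contributions

Table I summarizes our results. We show that the growth predicted by the GLB is necessary when there are fewer support vectors than dimensions. The proof rests on a lower bound for exponential sums that makes no assumption on their coefficients. We then show that the dependence on $D$ disappears with slightly more than linearly many support vectors. Finally, we find the limiting precision, including the leading constant in the number of levels. We know of no earlier necessary condition or trade-off of this kind.

| Number of support vectors | Minimum precision (bits) | Result |
|---|---|---|
| $k(W)\le N<D$ | $\frac12\log_2 D-O(\log\log D)$ | Theorem 1 |
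| $N/D\to\infty$ | $o(\log D)$ | Corollary 2.1 |
| $N\ge D^{1+\epsilon}$ | $O(1)$ | Corollary 2.1 |
| unlimited | $\left\lceil\log_2\frac{(2+o(1))\ln W}{\ln\ln W}\right\rceil$ | Theorem 3 |

TABLE I: Worst-case precision at margin $1/W$. In the first three rows, $W\ge24$ is fixed and $D\to\infty$. In the last, $W\to\infty$ and $D$ is arbitrary.

Section II sets up the problem. Section III states the bounds, Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

## II. Background

### A. The Precision Problem

Throughout, $\log$ has base 2, $\|\cdot\|$ is the Euclidean norm, and $W\ge2$. Inputs lie in $\mathcal X=[-1,1]^D$. The kernel is
$$K(s,x)=e^{-\|s-x\|^2/2}=\langle\phi(s),\phi(x)\rangle,$$
where $\phi(x)$ has entries $e^{-\|x\|^2/2}x^{\nu}/\sqrt{\nu!}$, indexed by multi-indices $\nu$. A classifier
$$f(x)=\sum_i\alpha_iK(s_i,x)+b,\qquad s_i\in\mathcal X,\tag{1}$$
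with any finite number of terms, has *margin $1/W$* if $\|\sum_i\alpha_i\phi(s_i)\|\le W$. The inputs outside its margin form the sets $\mathcal X_\pm=\{x\in\mathcal X:\pm f(x)\ge1\}$.

For $B\ge1$, called $B_F$ in [1], let $\Delta=2^{1-B}$. The two's complement grid is $\mathcal G=\{-1,-1+\Delta,\dots,1-\Delta\}$. An *$(N,B)$-classifier* is a function
$$g(x)=\sum_{i=1}^N\beta_iK(t_i,x)+c,\qquad t_i\in\mathcal G^D,\quad\beta_i,c\in\mathbb R.\tag{2}$$
It is *faithful* to $f$ if $g>0$ on $\mathcal X_+$ and $g<0$ on $\mathcal X_-$. This is the criterion behind the GLB.

We write $B^*(D,W,N)$ for the least $B$ such that every classifier of margin $1/W$ has a faithful $(N,B)$-classifier. The grids are nested, so every larger $B$ also works. If $\mathcal X_+$ or $\mathcal X_-$ is empty, a constant is faithful, and we exclude this case.

### B. Sparse Form of a Margin Classifier

The following reduction is standard. It combines the convex hull description of the SVM [10] with Maurey's sampling argument [11].

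**Lemma 1** (Sparse Form). *Let $f$ have margin $1/W$ and let $k=k(W)=2\lceil16W^4\rceil$. There is a classifier $f_1$ of the form (1) with $k$ terms, $\sum_i|\alpha_i|\le4W^2$, and $1\le|b|\le5W$, such that $\pm f_1\ge1$ on $\mathcal X_\pm$.*

*Proof.* Let $p_\pm$ be a closest pair in the closed convex hulls of $\phi(\mathcal X_\pm)$, which are compact. Their distance $\delta$ is at least $2/W$. By optimality,
$$\frac{8}{\delta^2}\Big\langle p_+-p_-,\ \phi(x)-\frac{p_++p_-}2\Big\rangle$$
is at least 4 on $\mathcal X_+$ and at most $-4$ on $\mathcal X_-$. Its bias has magnitude at most $8/\delta\le4W$.

An average of $n$ independent, identically distributed unit vectors has mean squared distance at most $1/n$ from its mean. Hence $p_\pm$ is within $2/\sqrt n$ of an average of $n$ points of $\phi(\mathcal X_\pm)$. Take $n=k/2$ and substitute these averages in the weight vector, keeping the bias. The output changes by at most $32/(\delta^2\sqrt n)\le2$, and $\sum|\alpha_i|=16/\delta^2\le4W^2$. Finally, move the bias away from zero by 1. □

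## III. Support Vector Precision

### A. Fewer Support Vectors than Dimensions

Our first result shows that plain rounding is nearly optimal when $N<D$.

**Theorem 1** (Precision below the Threshold). *If $W\ge24$ and $1\le N<D$, then*
$$B^*(D,W,N)\ge\tfrac12\log D-\tfrac{13}2\log\log D-O(1),\tag{3}$$
*with an absolute implied constant. For all $D$ and $N\ge k(W)$, we have $B^*(D,W,N)\le\frac12\log D+2\log W+4$.*

*Proof.* See Appendix A. □

The hard instance has one support vector, placed at the center of a grid cell, and accepts a ball around it. A faithful classifier with $N<D$ must produce an exponential sum that is nearly constant on that ball. Positive coefficients would be easy to rule out. The difficulty is that huge coefficients of opposite signs can cancel, and the next result handles this.

**Proposition 1** (Nearly Constant Exponential Sums). *Let $Q\subset(-1,1)^D$ consist of at most $N$ vectors whose entries are odd multiples of $\Delta/2$. Suppose that $h(u)=\sum_{q\in Q}a_qe^{q\cdot u}$, with real $a_q$, satisfies $1\le h(u)\le2$ for $\|u\|\le\frac14$. Then, with $T=\lceil4B\ln(2N)\rceil$,*
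$$\Delta\sqrt D\le182\,B^{3/2}\,T^2\ln\big(2^{B+5}T\sqrt D\big).\tag{4}$$

*Proof.* See Appendix A. □

Proposition 1 does not assume $N<D$. It therefore also limits methods that approximate the weight vector, as in [5], or the kernel expansion it defines.

**Corollary 1.1** (Precision for Soft Outputs). *Let $s=-\frac\Delta2(1,\dots,1)$ and $t_i\in\mathcal G^D$. If $|\sum_{i=1}^N\beta_iK(t_i,x)-K(s,x)|\le\frac14$ on $\mathcal X$, then (4) holds. In particular, $N\le\exp(D^{o(1)})$ forces $B\ge(\frac12-o(1))\log D$.*

*Proof.* See Appendix A. □

### B. More Support Vectors than Dimensions

Decisions are cheaper than soft outputs because a positive factor does not change them. Since
$$e^{-\|x\|^2/2}e^{t\cdot x}=e^{\|t\|^2/2}K(t,x),\tag{5}$$
an exponential sum with $N$ frequencies $t\in\mathcal G^D$ has the sign of an $(N,B)$-classifier. For example, for $s,x\in\mathcal X$ define
$$\tilde d_s(x)=\frac2{\Delta^2}\sum_{j=1}^D\big(\cosh(\Delta(x_j-s_j))-1\big).$$
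The Taylor series of $\cosh$ gives
$$\|x-s\|^2\le\tilde d_s(x)\le(1+\Delta^2)\|x-s\|^2.\tag{6}$$
The frequencies of $\tilde d_s$ are $0$ and $\pm\Delta e_j$, where the $e_j$ are the coordinate vectors. With $B=2$, the sum $\frac18-\tilde d_s$ is positive for $\|x-s\|\le\frac14$ and negative for $\|x-s\|\ge\frac12$. This is the separation used to prove (3). Thus a task that needs almost $\frac12\log D$ bits with $D-1$ support vectors can be done in two bits with $2D+1$. A similar drop occurs for every margin classifier.

**Theorem 2** (Precision above the Threshold). *For each $W$ there is a constant $C_W\ge2$ with the following property. For all $D$ and all $B\ge C_W$, every classifier of margin $1/W$ has a faithful $(N,B)$-classifier with*
$$N\le C_W\,D^{\,1+C_W/B}.\tag{7}$$
*Its coefficients can be floating-point numbers of $O_W(B+\log D)$ bits.*

*Proof.* See Appendix B. □

**Corollary 2.1** (Trade-off between $N$ and $B$). *If $N\ge C_W^2D$, then*
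$$B^*(D,W,N)=O_W\Big(1+\frac{\log D}{\log(N/D)}\Big).$$

*Proof.* Take the least $B\ge C_W$ with $B\ge2C_W\log D/\log(N/D)$. Both $C_W$ and $D^{C_W/B}$ are then at most $\sqrt{N/D}$, so Theorem 2 applies. □

Three points follow: 1) the threshold is linear in $D$, since a large multiple of $D$ removes any fixed fraction, short of all, of the $\frac12\log D$ bits; 2) the saved bits are not hidden in the coefficients, each of which is asymptotically much shorter than its support vector; and 3) by Corollary 1.1, the saving cannot be obtained by approximating the weight vector.

### C. Unlimited Support Vectors

The last result gives the precision below which no number of support vectors helps.

**Theorem 3** (Limiting Precision). *Let $m=2^B$ and let $D$ be arbitrary.*

1. *If $m!>112\cdot4^mW^2$, then $B^*(D,W,\infty)\le B$.*
2. *If $B\ge6$ and $W\ge2(2e)^{m+1}\sqrt{(m+1)!}$, then $B^*(D,W,\infty)>B$.*

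*Consequently, as $W\to\infty$ and uniformly in $D$,*
$$B^*(D,W,\infty)=\Big\lceil\log\frac{(2+o(1))\ln W}{\ln\ln W}\Big\rceil.\tag{8}$$

*Proof.* See Appendix C. □

For instance, five bits suffice for all $W\le10^7$ in every dimension.

## IV. Discussion on Scope of Analysis

The bounds concern word length. They do not show a reduction of the total storage $NDB$, since $N$ grows by much more than $B$ shrinks. The classifier of Theorem 2 preserves decisions but need not have a large margin itself. Theorems 1 and 2 are asymptotic, and their constants are too large to guide a design in moderate dimension.

We have treated the inputs as exact. The upper bounds extend to inputs of $B_X\ge\frac12\log D+\log W+2$ bits. Indeed, $f$ is $W$-Lipschitz, so quantizing its input then changes it by at most $\frac12$. A classifier faithful to $2f$, applied to the quantized input, therefore reproduces the decisions of $f$ outside the margin.

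## V. Conclusion

The precision of a Gaussian kernel classifier is governed by how its number of support vectors compares with the dimension. Below the dimension, the $\frac12\log D$ growth of the GLB is unavoidable. With $D^{1+\epsilon}$ support vectors, a constant suffices. With unlimited support vectors, the requirement is doubly logarithmic in the inverse margin. We do not know whether $O_W(D)$ support vectors already allow a constant precision, or what the best dependence of (7) on $W$ is.

## Appendix A
## Proofs of Bounds below the Threshold

### A. Proof of Proposition 1

Assume that (4) fails. We remove frequencies with differential operators while keeping the sum nonzero, until none is left. Removing frequencies in this way is familiar from Turán-type inequalities [12], and adaptive elimination of monomials is used for sparse Boolean polynomials [13]. Here we remove many frequencies at a time, in order of scale.

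**Step 1: Smooth the sum.** Put $n=2^{B+1}T$, $\rho=1/(8n\sqrt D)$, and $A=2/\rho=2^{B+5}T\sqrt D$. Convolve $h$ with $n$ copies of the uniform distribution on $[-\rho,\rho]^D$. The result $\bar h$ has frequencies in $Q$. The total displacement has norm at most $\frac18$, so $\bar h(0)\ge1$.

Let $p$ be a product of $d\le n$ factors $X_j-a$ with $|a|\le1$, and write $h_p=p(\partial)\bar h$. Applying $\partial_j-a$ to one copy of the uniform distribution gives a signed measure of total variation at most $1/\rho+1\le A$. Using a different copy for each factor, we get
$$|h_p(u)|\le2A^d\qquad\text{for }\|u\|\le\tfrac18.\tag{9}$$
Call $q\in Q$ *alive* if $p(q)\ne0$. Only alive frequencies occur in $h_p$.

**Step 2: Sort the frequencies by scale.** For $1\le l\le B$ let
$$I_l=\{\xi\Delta/2:\ \xi\text{ odd},\ 2^{l-1}\le|\xi|<2^l\}.$$
Then $2\le|I_l|\le2^l$, and the elements of $I_l$ have magnitude at least $2^{l-2}\Delta$. Assign to each $q\in Q$ a *level* $l$ such that at least $D/B$ of its entries lie in $I_l$.

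**Step 3: Set up the elimination.** We maintain a pair $(p,u)$, initially $(1,0)$, such that
$$|h_p(u)|\ge A^{-\deg p}.\tag{10}$$
By (10), some frequency is alive. Let $l$ be the least level of an alive frequency, and let $S$ be the set of alive frequencies of that level. Put $\kappa=1/(4B)$ and $r=1/(8BT)$. A *move* multiplies $p$ by at most $2^l$ factors, displaces $u$ by at most $r$, preserves (10), and kills at least a fraction $\kappa$ of $S$.

The level never decreases. At most $T$ moves occur at each level, because $N(1-\kappa)^T<1$. Thus, both before and after a move at level $l$,
$$\|u\|\le\tfrac18,\qquad\deg p\le(2^{l+1}-2)T<n.\tag{11}$$
We show that a move is always available, which contradicts the bound $BT$ on their number.

Let $d=\deg p$. Let $\pi_j$ be the fraction of $q\in S$ with $q_j\in I_l$. The average of the $\pi_j$ is at least $1/B$, so $J=\{j:\pi_j\ge2\kappa\}$ has at least $D/(2B)$ elements.

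**Step 4: Find a move.**

*Case 1: For some $j\in J$, each value in $I_l$ is the $j$-th entry of less than a fraction $\kappa$ of $S$.* For $a\in I_l$ let $\omega_a(X)=\prod_{a'\in I_l\setminus\{a\}}(X-a')$, which has degree $\nu=|I_l|-1$. Lagrange's identity gives $\sum_a\omega_a(X)/\omega_a(a)=1$, and $|\omega_a(a)|\ge\Delta^\nu$. Hence some $a$ satisfies
$$|\omega_a(\partial_j)h_p(u)|\ge\frac{\Delta^\nu}{\nu+1}A^{-d}\ge(\Delta/2)^\nu A^{-d}\ge A^{-d-\nu}.$$
Multiplying $p$ by $\omega_a(X_j)$ kills at least a fraction $\pi_j-\kappa\ge\kappa$ of $S$. This is a move.

*Case 2: For every $j\in J$, some $z_j\in I_l$ is the $j$-th entry of at least a fraction $\kappa$ of $S$.* Set $z_j=0$ for $j\notin J$, and put
$$\gamma=\|z\|\ge2^{l-2}\Delta\sqrt{D/(2B)},\qquad\theta=z/\gamma.$$
Suppose that $|(\partial_j-z_j)h_p(u+t\theta)|\ge A^{-d-1}$ for some $j\in J$ and $t\in[0,r]$. Then passing to $((X_j-z_j)p,\ u+t\theta)$ is a move.

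Otherwise, $\psi(t)=h_p(u+t\theta)$ satisfies, on $[0,r]$,
$$|\psi'(t)-\gamma\psi(t)|=\Big|\sum_{j\in J}\theta_j(\partial_j-z_j)h_p(u+t\theta)\Big|\le\sqrt D\,A^{-d-1}\le\tfrac12A^{-d}.$$
Integrating $(e^{-\gamma t}\psi)'$ and using (10) gives $|\psi(r)|\ge\frac12e^{\gamma r}A^{-d}$. By (9), $e^{\gamma r}\le4A^{2d}\le A^{2d+1}$. By (11), $\gamma r\le2^{l+2}T\ln A$. The factor $2^l$ cancels against the one in the lower bound on $\gamma$, leaving
$$\Delta\sqrt D\le128\sqrt2\,B^{3/2}T^2\ln A.$$
This implies (4), which was assumed false. So a move exists in this case too. □

### B. Proofs of Theorem 1 and Corollary 1.1

Fix $B$ and let $s=-\frac\Delta2(1,\dots,1)$. The ball of radius $\frac12$ about $s$ lies in $\mathcal X$. For $t_i\in\mathcal G^D$, the vectors $q_i=t_i-s$ are as in Proposition 1, and
$$\sum_i\beta_iK(t_i,s+u)=e^{-\|u\|^2/2}h_0(u),\qquad h_0(u)=\sum_i\beta_ie^{-\|q_i\|^2/2}e^{q_i\cdot u}.$$

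The classifier $f(x)=24K(s,x)-12(e^{-1/32}+e^{-1/8})$ has margin $1/24$. It is at least 1 for $\|x-s\|\le\frac14$ and at most $-1$ for $\|x-s\|\ge\frac12$. Let $g$ be faithful to $f$, with $N<D$. There is a nonzero vector orthogonal to all the $q_i$. Given $\|u\|\le\frac14$, move $u$ along this vector until its norm is $\frac12$. This leaves $h_0$ unchanged, so
$$e^{-\|u\|^2/2}h_0(u)+c>0>e^{-1/8}h_0(u)+c.$$
It follows that $h_0(u)>0$, $c<0$, and $1<h_0(u)/|c|<e^{1/8}$. Proposition 1 gives (4).

If $B>\log D$, there is nothing to prove. Otherwise $T=O(\log^2D)$, and (4) reads $2^{-B}\sqrt D=O(\log^{13/2}D)$. This proves (3).

For the upper bound, round the support vectors of $f_1$ in Lemma 1. Since $K$ is 1-Lipschitz in $s$, the output changes by at most $4W^2\Delta\sqrt D$. This is below 1 once $B>\frac12\log D+2\log W+3$.

In Corollary 1.1, we have $|h_0-1|\le e^{1/32}/4<\frac13$ for $\|u\|\le\frac14$. So Proposition 1 applies to $\frac32h_0$. If $B\le\log D$ and $\ln N\le D^{o(1)}$, the right side of (4) is $D^{o(1)}$. □

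## Appendix B
## Proof of the Bound above the Threshold

We design a randomized decision rule whose probabilities are ratios of exponential sums, and then clear the denominator. Clearing a positive denominator is a standard device in sign representation [14]. The random choices below use Bernstein polynomials and exponential weights, the latter as in [15].

A *probe* is a finite family of exponential sums $S_\omega$, with frequencies in $\Delta\mathbb Z^D$, such that $S_\omega\ge0$ and $Z=\sum_\omega S_\omega>0$ on $\mathcal X$. At input $x$, it returns $\omega$ with probability $S_\omega(x)/Z(x)$. An *output* is a real function of $\omega$ alone. The *size* of a probe is the total number of distinct frequencies, and its *height* is their largest $\ell_\infty$ norm. Multiplying the families of several probes runs them independently. Sizes then at most multiply, and heights at most add.

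### A. Estimating a Dot Product

**Lemma 2** (Probe for a Dot Product). *For $\epsilon,\eta\in(0,1)$ there is a constant $C$ with the following property. For all $D$, $B\ge C$, $s\in\mathcal X$, and $v\in\mathbb R^D$, some probe of height at most $\eta$ and size at most $CD^{C/B}$ has an output $Y$ such that, for all $x\in\mathcal X$ and $u=x-s$,*
$$\Pr\big\{|Y-v\cdot u|>\epsilon(1+\|v\|^2+\|u\|^2)\big\}\le\frac{\epsilon}{1+\|v\|^2}.$$

*Proof.* Assume $v\ne0$. Write $\Gamma=1+\|v\|^2+\|u\|^2$, $\delta=\epsilon/5$, and $M=\lceil\delta^{-2}\rceil$. We choose $\tau\in(0,\delta]$ small, then $M_0$ large, and then $C\ge6$ large, all depending only on $\epsilon$ and $\eta$.

**Step 1: Estimate the large coordinates.** Fewer than $\tau^{-2}$ coordinates have $|v_j|>\tau\|v\|$. For each of them use the probe
$$S_n=\binom{M_0}{n}\pi(x_j)^n(1-\pi(x_j))^{M_0-n},\qquad\pi(y)=\frac{e^{\Delta y}-e^{-\Delta}}{e^\Delta-e^{-\Delta}},$$
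where $0\le n\le M_0$. Its size is $M_0+1$ and its height is $M_0\Delta\le\eta$.

The map $\pi$ sends $[-1,1]$ onto $[0,1]$ with derivative at least $\frac17$. So $\hat x_j=\pi^{-1}(n/M_0)$ has mean squared error at most $13/M_0$. Estimate the contribution of these coordinates by $\sum_jv_j(\hat x_j-s_j)$. By the Cauchy–Schwarz and Markov inequalities, the error exceeds $\delta\Gamma$ with probability at most
$$\frac{13\|v\|^2}{M_0\tau^2\delta^2\Gamma^2}\le\frac{\epsilon}{2(1+\|v\|^2)}.$$

**Step 2: Group the other coordinates.** Let $H=2^{B/2}\ge8$. Group $l\ge0$ consists of the $j$ with
$$\tau\|v\|H^{-l-1}<|v_j|\le\tau\|v\|H^{-l}.$$
Let $v^{(l)}$ and $u^{(l)}$ be the restrictions of $v$ and $u$ to this group. Discard the group if $\|v^{(l)}\|<\delta2^{-l}(1+\|v\|)$. Together, the discarded groups contribute at most $2\delta(1+\|v\|)\|u\|\le2\delta\Gamma$ in magnitude to $v\cdot u$.

Since $\|v^{(l)}\|\le\sqrt D\,\tau\|v\|H^{-l}$, a retained group has $(H/2)^l\le\sqrt D$. So at most $1+\frac{3\log D}{2B}$ groups are retained.

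**Step 3: Estimate each retained group.** Put
$$\lambda_l=\frac{M\tau\|v\|}{\eta H^l},\qquad\delta_l=\delta\|v^{(l)}\|^2,\qquad\sigma_l=\frac{\delta_l}{\lambda_l}.$$
The nonzero entries of $v^{(l)}/\lambda_l$ have magnitudes in $(\eta/(MH),\eta/M]$. Round them toward zero to obtain $t_l\in\Delta\mathbb Z^D$. The relative error in each entry is at most $\Delta MH/\eta=2^{1-B/2}M/\eta\le\delta$. Use the probe
$$S_n=\exp(n\,t_l\cdot u-\sigma_ln^2/2),\qquad n=-M,\dots,M,$$
with output $\delta_ln$. Its size is at most $2M+1$ and its height is at most $\eta$.

Its probabilities are proportional to $e^{-\sigma_l(n-z)^2/2}$, where $z=\lambda_lt_l\cdot u/\delta_l$. Let $n^*$ be an allowed integer nearest to $z$. If $|n-n^*|\ge2$, then $(n-z)^2-(n^*-z)^2\ge2$. Therefore $\Pr\{|n-n^*|\ge2\}\le2Me^{-\sigma_l}$. Because the group is retained and $H\ge8$,
$$\sigma_l\ge\frac{\delta^3\eta}{M\tau}\,2^l(1+\|v\|).$$
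For small $\tau$, these failure probabilities sum over $l$ to at most $\epsilon/(2(1+\|v\|^2))$.

If $|n-n^*|\le1$, then $|n-z|\le\frac32+(|z|-M)_+$, and so
$$|\delta_ln-v^{(l)}\cdot u|\le\tfrac32\delta\|v^{(l)}\|^2+\big(\|v^{(l)}\|\|u^{(l)}\|-M\delta\|v^{(l)}\|^2\big)_++\delta\|v^{(l)}\|\|u^{(l)}\|.$$
The middle term is at most $\|u^{(l)}\|^2/(4M\delta)\le\delta\|u^{(l)}\|^2/4$. The right side is thus at most $2\delta(\|v^{(l)}\|^2+\|u^{(l)}\|^2)$, and its sum over $l$ is at most $2\delta\Gamma$.

**Step 4: Combine the probes.** Run them independently and add the estimates. With the required probability, the error is at most $5\delta\Gamma=\epsilon\Gamma$. The probes use disjoint coordinates, so the height is at most $\eta$. Both the size and the number of outcomes are at most
$$(M_0+1)^{\tau^{-2}}(2M+1)^{1+3\log D/(2B)}\le CD^{C/B}.\qquad\square$$

### B. Proof of Theorem 2

Write the classifier of Lemma 1 as $f_1=F+b$, with $F=\sum_{i=1}^k\alpha_iK(s_i,\cdot)$. Exchanging the classes if necessary, assume $b<0$. Put
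$$R=2\ln(8W^2),\qquad R_1=2R+4,\qquad\mu=\frac1{20W},\qquad d_i=\|x-s_i\|^2.$$
We take $\epsilon$ small and then $C_W$ large, in terms of $W$ only. In particular, $\epsilon\le\frac1{18}$, $6\epsilon(1+2R)\le1$, and $\Delta^2R_1\le\mu$.

**Step 1: Estimate differences of distances.** For each ordered pair $a\ne i$, apply Lemma 2 with $s=s_a$, $v=s_i-s_a$, and $\eta=1/(4k^2)$. Run these probes independently. Set $E_{ai}=\|v\|^2-2Y$ and $E_{aa}=0$. We have $d_i-d_a=\|v\|^2-2v\cdot u$ and $\|v\|^2\le2d_a+2d_i$. Hence
$$|E_{ai}-(d_i-d_a)|\le6\epsilon(1+d_a+d_i),\tag{12}$$
except with probability at most $\epsilon/(1+\|s_i-s_a\|^2)$. The event $\mathcal E$ that (12) holds for all pairs has probability at least $1-k^2\epsilon$.

**Step 2: Define a randomized score.** Let $\chi_a=1$ if $E_{ai}\ge-1$ for all $i$, and $\chi_a=0$ otherwise. Define
$$\rho_a=2\ln\max\Big\{e^{-1},\ \frac1{|b|}\sum_i\alpha_ie^{-E_{ai}/2}\Big\},\qquad\Theta=\sum_a\chi_a\big(\rho_a-\tilde d_{s_a}(x)\big).$$
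Both $\chi_a$ and $\rho_a$ depend only on the outcome of the probes. If $\chi_a=1$, then $-2\le\rho_a\le R$.

With $F_a=\sum_i\alpha_ie^{-(d_a+E_{ai})/2}$, we have
$$\rho_a-d_a=2\ln\max\{e^{-1-d_a/2},\ F_a/|b|\}.\tag{13}$$
Call $a$ *near* if $d_a\le R_1$, and *far* otherwise. On $\mathcal E$, every near $a$ satisfies
$$|F_a-F(x)|\le4W^2\sup_{y\ge0}e^{-y/2}\big(e^{3\epsilon(1+R_1+y)}-1\big)\le\tfrac12,\tag{14}$$
since the supremum tends to zero with $\epsilon$.

**Step 3: Evaluate the score on $\mathcal X_-$.** Here $F(x)\le|b|-1$. On $\mathcal E$, the near terms of $\Theta$ are nonpositive by (6), (13), and (14). The far terms are always nonpositive, because $d_a>R$. Since $\Theta\le kR$ for every outcome, $\mathbb E\Theta\le k^3R\epsilon\le\mu/4$.

**Step 4: Evaluate the score on $\mathcal X_+$.** Here $F(x)\ge|b|+1\ge2$. An index $o$ minimizing $d_o$ therefore has $d_o\le R$. On $\mathcal E$, (12) gives
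$$E_{oi}\ge(1-6\epsilon)(d_i-d_o)-6\epsilon(1+2d_o)\ge-1$$
for all $i$, so $\chi_o=1$. Also on $\mathcal E$, every near $a$ satisfies
$$\rho_a-\tilde d_{s_a}(x)\ge2\ln\Big(1+\frac1{10W}\Big)-\Delta^2R_1\ge\mu.$$
Off $\mathcal E$, each near term is at least $-2-2R_1$. The near terms thus have total expectation at least $\mu-O_W(\epsilon)$.

If $a$ is far, then $d_o\le d_a/2-2$. If (12) holds for the pair $(a,o)$, then $E_{ao}\le-d_a/2-2+9\epsilon d_a<-1$. Hence
$$\Pr\{\chi_a=1\}\le\frac{\epsilon}{1+\|s_a-s_o\|^2}.$$
Since $d_a\le2R+2\|s_a-s_o\|^2$, the term indexed by $a$ is at least $-2-2d_a\ge-(4R+4)(1+\|s_a-s_o\|^2)$. Its expectation is therefore at least $-(4R+4)\epsilon$. Altogether, $\mathbb E\Theta\ge\mu-O_W(\epsilon)\ge3\mu/4$.

**Step 5: Clear the denominator.** For the combined probe, let
$$P(x)=\sum_\omega S_\omega(x)\big(\Theta(\omega,x)-\mu/2\big)=Z(x)\big(\mathbb E\Theta-\mu/2\big).$$
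Then $\pm P\ge\mu Z/4$ on $\mathcal X_\pm$. Each frequency of $P$ is a frequency of the probe plus $0$ or $\pm\Delta e_j$. Its entries have magnitude at most $\frac14+\Delta\le1-\Delta$, so it lies in $\mathcal G^D$. There are at most $\bar N=(2D+1)(CD^{C/B})^{k^2}$ frequencies. By (5), $g=e^{-\|x\|^2/2}P$ is a faithful classifier satisfying (7).

**Step 6: Round the coefficients.** Write $P=\sum_t\gamma_te^{t\cdot x}$. In Lemma 2, the weights for a large coordinate sum to 1, and their expanded terms have total magnitude at most $(2e/\Delta)^{M_0}$. The weights for a group are single positive exponentials, one of which equals 1. The terms of $\Theta-\mu/2$ have total magnitude $O_W(D/\Delta^2)$. Hence, on $\mathcal X$,
$$\sum_t|\gamma_t|e^{t\cdot x}\le LZ(x),\qquad1\le Z(x)\le\bar Ne^D,\qquad L=D\,2^{O_W(B)}.$$
Delete the coefficients of magnitude below $\mu e^{-D}/(10\bar N)$, and allow a relative error $\mu/(10L)$ in the others. This changes $P$ by at most $\mu Z/5$, so no decision on $\mathcal X_\pm$ changes. The remaining coefficients $\beta_t=\gamma_te^{\|t\|^2/2}$ satisfy $\big|\ln|\beta_t|\big|=O_W(D+B)$. Thus $O_W(B+\log D)$ bits suffice for both mantissa and exponent. □

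## Appendix C
## Proof of the Limiting Precision

**Step 1: Approximate one kernel.** The rapid convergence of univariate Gaussian interpolation is well known [7], [8]. To avoid a loss in $D$, we use an error bound that vanishes at the center.

Let $\ell_t$, $t\in\mathcal G$, be the Lagrange polynomials of the grid. For scalars $|s|\le1$ and $|u|\le2$, interpolate $y\mapsto e^{(y-s)u}$ on $\mathcal G$ and evaluate at $y=s$. The remainder formula gives
$$\Big|\sum_{t\in\mathcal G}\ell_t(s)e^{(t-s)u}-1\Big|\le\frac{e^42^m|u|^m}{m!}\le\epsilon_mu^2,\qquad\epsilon_m=\frac{14\cdot4^m}{m!}.$$
For vectors $s,x\in\mathcal X$ and $u=x-s$, define
$$\tilde K(s,x)=K(s,x)\prod_{j=1}^D\sum_{t\in\mathcal G}\ell_t(s_j)e^{(t-s_j)u_j}.$$
By (5), this is a linear combination of kernels centered in $\mathcal G^D$. If $\epsilon_m\le\frac14$, then
$$|\tilde K-K|\le e^{-\|u\|^2/2}\big(e^{\epsilon_m\|u\|^2}-1\big)\le\epsilon_m\|u\|^2e^{-\|u\|^2/4}\le2\epsilon_m.$$
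Replacing $K$ by $\tilde K$ in the classifier of Lemma 1 changes it by at most $8W^2\epsilon_m$. Under the hypothesis of part 1, this is below 1, which proves that part.

**Step 2: Construct an oscillating classifier.** Let $n=m+1$ and $y_r=-1+2r/n$ for $0\le r\le n$. Let $p(y)=\sum_{j\le n}p_jy^j$ interpolate the values $(-1)^re^{y_r^2/2}$ at these points. Lagrange's formula gives
$$\sum_j|p_j|\le e^{1/2}\sum_{r=0}^n\frac{2^n}{(2/n)^n\,r!\,(n-r)!}\le2(2e)^n.$$
By the definition of $\phi$, we have $e^{-\|x\|^2/2}p(x_1)=\langle w,\phi(x)\rangle$ for some $w$ with $\|w\|\le2(2e)^n\sqrt{n!}\le W$. Project $w$ onto the span of the $\phi(y_re_1)$. This gives a classifier $f$ of margin $1/W$ with $f(y_re_1)=(-1)^r$.

**Step 3: Count zeros.** If $g$ is faithful to $f$, then
$$G(y)=e^{y^2/2}g(ye_1)=\sum_{t\in\mathcal G}a_te^{ty}+ce^{y^2/2}$$
is not identically zero and has at least $m+1$ zeros in $[-1,1]$. A nonzero sum of $m$ real exponentials has at most $m-1$ zeros, so $c\ne0$.

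Let $\omega(y)=\prod_{t\in\mathcal G}(y-t)$, and let $U$ be a standard normal variable. By Rolle's theorem, each operator $d/dy-t$ loses at most one zero. Hence
$$\omega(d/dy)\,G(y)=c\,\mathbb E\big[\omega(U)e^{yU}\big]$$
has a zero in $[-1,1]$. However, $m$ is even, so $\omega\ge0$ outside $[-1,1]$. Moreover, $|\omega|\le2^m$ on $[-1,1]$ and $\omega\ge3^m$ on $[4,5]$. For $|y|\le1$, the expectation is therefore at least
$$3^me^{-5}\Pr\{4\le U\le5\}-2^me.$$
The probability exceeds $3\times10^{-5}$, so this is positive for $m\ge64$. The contradiction proves part 2.

Finally, (8) follows from parts 1 and 2, the nesting of the grids, and $\ln m!=m\ln m+O(m)$. □
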